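# Scout-Curator: Minimax Dynamic Regret for Problem Selection without Logarithms or Known Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2026) model the choice of training problems in RL post-training as a drifting bandit. In each of $T$ rounds, a curator selects $s$ problems among $k$ candidates drawn from a bank of size $K$. They state a dynamic regret bound $O(T^{2/3}V_T^{1/3})$ for a curator tuned with the total drift $V_T$. We give a curator that knows neither $V_T$ nor the total feedback variance $Q_T\le T/4$. With $d=K/s$ and $V_T\ge1$, its regret is
$$O\big((dQ_TV_TT)^{1/3}+\sqrt{dV_TT}\big),$$
with an absolute constant and **no logarithmic factor**. When feedback is exact, as in the appendix of Gu et al., a second curator has regret $O\big((\sqrt{kV_TT}+KV_T)/s\big)$, even against adaptive adversaries. Its leading term in $T$ is **independent of the bank size**. We prove matching lower bounds for $k\ge2s$ in three cases: $Q_T\ge\sqrt{dV_TT}$, exact feedback with $k\ge18\log T$, and ordinary bandits at every noise level.

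## 1 Introduction

The value of a training problem to a language model changes as the model learns. A curriculum must follow these changes while observing only the problems it selects. In the Actor-Curator framework of Gu et al. (2026), a proposal distribution supplies candidates and a curator selects among them by online stochastic mirror descent. Their Theorem 2 bounds the curator's dynamic regret by $O(T^{2/3}V_T^{1/3})$. The restart period and step size are computed from $V_T$, and the benchmark is weakened by mixing it with uniform exploration.

We develop Scout-Curator, which competes with the best available batch and needs no information about drift or noise. It is built on a log-barrier update that forgets continuously instead of restarting. Short-lived copies with shorter memory, called *scouts*, test whether faster forgetting would pay. A separate statistic tests whether the noise has been underestimated.

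The resulting bound is new even for ordinary $K$-armed bandits. There, X. Zhang (2026) determined the minimax regret within a factor $\log(KT)$ when both budgets are supplied. That paper leaves open whether the logarithm can be removed and whether the budgets can be unknown. We answer both questions positively for $V_T\ge1$.

We make three contributions:

- **A tuning-free, logarithm-free bound at every noise level.** Theorem 1 holds for any known proposal distribution and any batch size.
- **A square-root rate governed by the candidate set.** With exact feedback, Theorem 2 shows that $K$ enters only through an additive term $K(1+V_T)/s$.
- **Matching lower bounds.** Theorem 3 shows that both bounds are optimal up to absolute constants in the regimes listed in Corollary 4.

## 2 Problem formulation

### 2.1 Two-stage selection

The problem bank is $[K]$. In round $t$, a candidate set $\tilde{\mathcal X}_t$ with $s\le|\tilde{\mathcal X}_t|\le k\le K$ is drawn independently from a known proposal distribution. Every problem has positive probability of being a candidate. The curator selects a batch $\mathcal X_t\subseteq\tilde{\mathcal X}_t$ of $s$ distinct problems and observes $y_{t,i}\in[0,1]$ for $i\in\mathcal X_t$.

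The laws of the vectors $y_t$ are fixed in advance. These vectors are independent of each other, of the candidate sets, and of the curator's randomness. The *utility* vector is $u_t=\mathbb Ey_t$. Feedback is *exact* if $y_t=u_t$.

### 2.2 Drift, noise and regret

Let $\Delta_1=0$, $\Delta_t=\|u_t-u_{t-1}\|_\infty$ for $t\ge2$, and $\sigma_t^2=\max_i\operatorname{Var}(y_{t,i})$. Put
$$V_T=\sum_{t=1}^T\Delta_t,\qquad Q_T=\sum_{t=1}^T\sigma_t^2,\qquad d=K/s .$$
The dynamic regret per selected problem is
$$\mathrm{Reg}_T=\frac1s\,\mathbb E\sum_{t=1}^T\Big(\max_{A\subseteq\tilde{\mathcal X}_t,\,|A|=s}\ \sum_{i\in A}u_{t,i}-\sum_{i\in\mathcal X_t}u_{t,i}\Big).$$

Gu et al. take several independent draws from one distribution on the candidates and measure the regret of that distribution. Our results with $s=1$ apply to their protocol by using only the first draw. Our benchmark is then the best available problem, which is at least as good as their smoothed one.

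### 2.3 Challenges of tuning-free selection

- **Hidden drift.** A rarely selected problem can become the best and revert before it is noticed.
- **Conflicting remedies.** Drift calls for shorter memory, whereas noise calls for longer memory.
- **Logarithmic losses.** Restarting a log-barrier learner costs a logarithm. So do uniform confidence bounds and equal exploration of all time scales.

## 3 Method

### 3.1 Selection rules as marginals

A randomized rule that maps candidate sets to batches induces a probability vector $p_i=\Pr(i\in\mathcal X_t)/s$. These vectors form a polytope $\mathcal P$, which contains a strictly positive point. To *play* $p$ means to use a rule that induces it. The expected regret of playing $p$ in round $t$ is
$$r_t(p)=\max_{w\in\mathcal P}\langle w-p,u_t\rangle\in[0,1].$$
We use the logarithmic barrier and the Bregman divergence of its negative:
$$H(p)=\frac1s\sum_i\log p_i,\qquad D(w,p)=\frac1s\sum_i\Big(\frac{w_i}{p_i}-1-\log\frac{w_i}{p_i}\Big).$$

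### 3.2 Mirror descent with a persistent barrier

A *tracker* has a memory $m\ge1$, an inverse step size $b\ge4$, and a barrier weight $\gamma=b/m$. It stores a positive state $x_t\in\mathcal P$. It also stores the vector $z_t$ of its own latest observations, initially zero. In round $t$ it proposes
$$p_t=\arg\max_{p\in\mathcal P}\{\langle p,z_t\rangle+\gamma H(p)-bD(p,x_t)\}.$$
With probability $1/2$ the tracker is *served*: its proposal is played and it receives the feedback. Whether served or not, it then sets
$$\hat y_{t,i}=z_{t,i}+\frac{2(y_{t,i}-z_{t,i})}{s\,p_{t,i}}\mathbf 1\{\text{served},\ i\in\mathcal X_t\},$$
$$x_{t+1}=\arg\max_{p\in\mathcal P}\{\langle p,\hat y_t\rangle+\gamma H(p)-bD(p,x_t)\}.$$
The term $\gamma H$ contracts the divergence to a comparator by a factor $1+1/m$ per round. This contraction replaces periodic restarts.

The tracker's *residual* is $\rho_t=\frac1s\sum_i(y_{t,i}-z_{t,i})^2$. The sum is over problems that it observes in round $t$ and has also observed before.

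### 3.3 Scouts and alarms

Time is divided into epochs. Each epoch has a variance guess $q$ and a drift guess $v$. We call $(q,v)$ *admissible* if $v\ge1$ and $q\ge\sqrt{dTv}$. An admissible pair determines a regret budget, a memory and an inverse step size:
$$B=(dTqv)^{1/3},\qquad M=B/v,\qquad b_0=4q/B. \tag{1}$$
The *main tracker* has parameters $(M,b_0)$ and starts from $\arg\max_{\mathcal P}H$.

A *scout* of type $(j,l)$ is a tracker with parameters $(M_j,2^{-l}b_0)$, where $M_j=2^{-j}M$. The allowed types are the integer pairs with $j\ge1$, $0\le l\le j$, $M_j\ge1$ and $2^{-l}b_0\ge4$. Put
$$\pi_j=2^{-j/6}/100,\qquad L_j=\lceil3jM_j\rceil .$$
The $\pi_j$ sum to less than one over all types.

A scout launched in round $t_0$ copies the main tracker's state and starts with $z=0$. It lives through round $t_0+L_j$ unless it is removed earlier. Its rounds carry the weights
$$\omega_t=(1+1/M_j)^{\,t-t_0-L_j}.$$
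From now on, $p_t,\rho_t$ refer to the main tracker and $p'_t,\rho'_t$ to the scout, except in Lemmas 1 and 2, which concern any tracker.

**Algorithm 1: Scout-Curator.** The parameter $\Lambda$ is an absolute constant. Start with $(q,v)=(\sqrt{dT},1)$. At the start of an epoch, compute (1). If $B>T/2$, play arbitrarily until the end. Otherwise create a main tracker, set the counters $Z$, $N$ and $G_{j,l}$ to zero, and repeat:

1. A clock rings with probability $1/M$. A ring removes the current scout. If this epoch has had no alarm, the ring also launches at most one scout, choosing type $(j,l)$ with probability $\pi_j$.
2. Toss a fair coin. On heads, serve the main tracker. On tails, serve the scout. If there is no scout on tails, play $p_t$ and discard the feedback. Update the trackers and add $\rho_t$ to $Z$.
3. If a scout of type $(j,l)$ is present, let $g_t=\pm\frac2s\sum_{i\in\mathcal X_t}y_{t,i}$, with the plus sign on tails. Add $2^j\rho'_t$ to $Z$, add $2^j\omega_tg_t$ to $G_{j,l}$, and subtract $g_t$ from $N$.
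4. Raise a *noise alarm* if $Z>q$. Otherwise raise a *drift alarm* if $N>\Lambda B$ or some $G_{j,l}>\Lambda(B+\sqrt{2^jT})$.

Only the first alarm of an epoch counts, and the epoch ends $\lceil2M\rceil$ rounds after it. A noise alarm replaces $(q,v)$ by $(2q,1)$. A drift alarm replaces it by $(\max\{q,\sqrt{4dTv}\},4v)$.

**Regret guarantee.** The next theorem is proved in Appendix A.

**Theorem 1.** *There are absolute constants $\Lambda$ and $C$ such that, on every instance, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\Big[\big(d\,Q_T(1+V_T)\,T\big)^{1/3}+\sqrt{d(1+V_T)T}\Big].$$

Since $Q_T\le T/4$ and $\mathrm{Reg}_T\le T$, the regret is always $O\big((d(1+V_T))^{1/3}T^{2/3}\big)$.

### 3.4 Sharing evidence under exact feedback

With exact feedback, a surprise on one problem certifies drift that can pay for re-examining all the others. The curator therefore only has to monitor the current candidates.

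**Algorithm 2.** Start with $\hat V=0$ and indices $U_i=1$. In each round:

1. Form a batch from the $s$ candidates with the largest indices.
2. With probability $\lambda_t=\min\{1,\sqrt{k(1+\hat V)/T}\}$, draw a uniform candidate. If it is outside the batch, swap it for any member. Select the resulting batch $\mathcal X_t$.
3. Compute $e_t=\max_{i\in\mathcal X_t}(u_{t,i}-U_i)^+$ and add it to $\hat V$.
4. Set $U_i\leftarrow u_{t,i}$ for $i\in\mathcal X_t$, and $U_i\leftarrow\min\{1,U_i+e_t\}$ for all other $i$.

**Theorem 2.** *Suppose feedback is exact. The utilities and candidate sets may be chosen by an adversary who sees all previous rounds. Then Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\frac{3\sqrt{k(1+\mathbb EV_T)T}+2K(1+\mathbb EV_T)}{s}.$$

The proof is in Appendix B.

## 4 Optimality results

Let the candidate sets be uniformly random $k$-subsets, as in the analysis of Gu et al. Let $\mathfrak R(V,Q)$ be the minimax regret over instances of Section 2 with $V_T\le V$ and $Q_T\le Q$, for a curator that is told $V$ and $Q$.

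**Theorem 3.** *Let $2s\le k\le K$, $V\ge1$ and $0\le Q\le T/4$. For an absolute constant $c_0>0$,*
$$\mathfrak R(V,Q)\ge c_0\min\{T,\ dV+(dQVT)^{1/3}\}.$$
*If $k=K$ or $k\ge18\log T$, then also $\mathfrak R(V,0)\ge c_0\min\{T,\sqrt{kVT}/s\}$.*

The proof is in Appendix C. In particular, polynomial dependence on $K$ is unavoidable against the best available problem, so we read the $O(\cdot)$ of Gu et al. as hiding it. Combining the three theorems gives the following rates.

**Corollary 4.** *Let $2s\le k\le K$, $V\ge1$ and $0\le Q\le T/4$. Each rate below holds up to absolute constants and is attained without knowing $V$. The first two are also attained without knowing $Q$.*

1. *If $Q\ge\sqrt{dVT}$, then $\mathfrak R(V,Q)\asymp\min\{T,(dQVT)^{1/3}\}$.*
2. *If $k=K$ and $s=1$, then $\mathfrak R(V,Q)\asymp\min\{T,(KQVT)^{1/3}+\sqrt{KVT}\}$.*
3. *If $k=K$ or $k\ge18\log T$, then $\mathfrak R(V,0)\asymp\min\{T,(\sqrt{kVT}+KV)/s\}$.*

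**Table 1: Guarantees for $V\ge1$.** The middle three rows are stated for $k=K$ and $s=1$.

| Result | Budgets needed | Regret |
|---|---|---|
| Gu et al. (2026) | $V$ | $V^{1/3}T^{2/3}$ for fixed $K,k,s$ |
| Chen et al. (2019); Wei and Luo (2021) | none | $(KV)^{1/3}T^{2/3}\,\mathrm{polylog}(KT)$ |
| X. Zhang (2026) | $V,Q$ | $\big((KQVT)^{1/3}+\sqrt{KVT}\big)\log(KT)$ |
| X. Zhang (2026), exact feedback | $V$ | $\sqrt{KVT}$ |
| **Theorem 1** | none | $(dQVT)^{1/3}+\sqrt{dVT}$ |
| **Theorem 2**, exact feedback | none | $(\sqrt{kVT}+KV)/s$ |

## 5 Related work

**Variation budgets.** Besbes et al. (2014) established the $V^{1/3}T^{2/3}$ rate for a known budget. Wei et al. (2016) introduced variance-dependent bounds, including the square-root rate without noise. The closest result to Theorem 1 is that of X. Zhang (2026), who restarts the learner of Ito (2021) using supplied budgets. Our lower bounds adapt the block constructions of these works, and the hidden-improvement argument of Garivier and Moulines (2011), to random candidate sets.

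**Unknown drift.** Randomly scheduled tests at several time scales are due to Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Chen et al. (2021) use them for semi-bandits. M. Zhang (2026) separates a main learner from its challengers by a fair coin and retunes it once their accumulated gain is large. We borrow both ideas. All these guarantees carry logarithmic factors and do not improve with low variance.

**Mirror descent and sleeping bandits.** The optimistic log-barrier update with last observations as predictions comes from Wei and Luo (2018). We combine it with a composite term in the style of Duchi et al. (2010). Optimizing over marginals is standard (Audibert et al., 2014), as is averaging out random action sets (Hanna et al., 2023). Neu and Valko (2014) and Schneider and Zimmert (2023) study random availability against a fixed policy. Indices that grow while an arm is unobserved appear in Slivkins and Upfal (2008). In Algorithm 2 they grow with the drift certified on other arms.

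## 6 Limitations

We do not determine the minimax rate in every regime. For general $k$ and $s$, a gap remains when $0<Q<\sqrt{dVT}$. A gap also remains for exact feedback when $k<\min\{K,18\log T\}$. We do not optimize the dependence on the number of repeated draws in the protocol of Gu et al.

Our bounds treat drift below one as equal to one, and earlier bounds can be smaller when $V_T\ll1$. Some loss there is unavoidable, since no single policy matches all known-budget rates once such budgets are included (X. Zhang, 2026).

Theorem 1 needs a known proposal and feedback laws fixed in advance, whereas utilities in post-training react to the curriculum. The analysis is tabular, and its constants are not optimized.

## 7 Conclusion

In the regimes of Corollary 4, ignorance of the budgets costs only a constant factor. The role of the bank size depends on the feedback. At a fixed noise level it enters the leading term as $K^{1/3}$. With exact feedback, the leading term depends only on the number of candidates.

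## Appendix A: Regret Analysis

We first analyze a single tracker. We then show that alarms are unlikely once the guesses are large enough. Finally, we show that scouts limit the regret while the guesses are too small, and we sum over epochs.

### A.1 Setup

For the analysis, extend the game past $T$ with $y_t=u_t=u_T$. Let $\mathbb E_t$ condition on the history through step 1 of round $t$. The letter $C$ denotes absolute constants, which do not depend on $\Lambda$ until $\Lambda$ is fixed in Lemma 5. Define
$$\chi_t=\sigma_t^2+d\Delta_t,\qquad \kappa_t(m)=\sum_{h\ge1}\frac{\Delta_{t+h}}{(1+h/m)^2}.$$
The function $\kappa_t$ is nondecreasing, and
$$\sum_t\kappa_t(m)\le mV_T,\qquad \kappa_t(2^jm)\le4^j\kappa_t(m). \tag{2}$$

In Lemmas 3–6 we fix an epoch with $B\le T/2$ and condition on the history before its first round $t_1$. Let $\tau$ be the round of its first alarm, or $T$ if there is none by then. No scout is launched after $\tau$. Put
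$$I^-=[t_1,\tau],\qquad I=[t_1,\tau+\lceil2M\rceil].$$
The intervals $I$ of different epochs are disjoint. The event $\{t\le\tau\}$ is determined before round $t$.

Write $\gamma_0=b_0/M$. Admissibility and $B\le T/2$ give
$$dTv\le B^2,\qquad 2d\le M\le B\le q,\qquad dT\gamma_0=4B. \tag{3}$$
For a scout with barrier weight $\gamma$, the definitions and the inequality $(1+1/m)^m\ge2$ give
$$\gamma_0\le\gamma\le2^j\gamma_0,\quad L_j\le2M,\quad L_j+1\le5jM_j,\quad\omega_{t_0}\le2^{-3j},\quad\frac{M_j}2\le\sum_{t=t_0}^{t_0+L_j}\omega_t\le2M_j. \tag{4}$$
In particular, every scout's planned lifetime lies in $I$. We also have $\sum_{(j,l)}j^2\pi_j\le C$. When a scout is present,
$$|g_t|\le2,\qquad\mathbb E_tg_t=r_t(p_t)-r_t(p'_t). \tag{5}$$

### A.2 One-Step OMD Bound

For $u\in[0,1]^K$ and $\nu>0$, let
$$w(u,\nu)=\arg\max_{w\in\mathcal P}\{\langle w,u\rangle+\nu H(w)\}.$$

**Lemma 1.** *For $w=w(u,\nu)$, any tracker that is active in round $t$ satisfies*
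$$\Big(1+\frac1m\Big)b\,\mathbb E_tD(w,x_{t+1})+\frac{r_t(p_t)}2\le bD(w,x_t)+d\nu+d\gamma\log\frac\gamma\nu+2\|u-u_t\|_\infty+\frac4b\mathbb E_t[\rho_t+f_t].$$
*Here $sf_t$ is the number of problems that it observes for the first time in round $t$, so $\sum_tf_t\le d$.*

*Proof.* Each objective $F$ in Section 3.2 is an affine function plus $(b+\gamma)H$. Its maximizer $p^\circ$ therefore satisfies $F(p)\le F(p^\circ)-(b+\gamma)D(p,p^\circ)$ for $p\in\mathcal P$. Apply this to the second objective at $w$ and to the first at $x_{t+1}$. Adding the two inequalities and dropping nonpositive terms gives
$$(b+\gamma)D(w,x_{t+1})\le bD(w,x_t)+\langle p_t-w,\hat y_t\rangle+\gamma\big(H(p_t)-H(w)\big)+\Xi,$$
where $\Xi=\langle x_{t+1}-p_t,\hat y_t-z_t\rangle-bD(x_{t+1},p_t)$.

An unobserved coordinate contributes at most zero to $\Xi$. For an observed one, put $\zeta=x_{t+1,i}/p_{t,i}$ and $\theta=2(y_{t,i}-z_{t,i})/b\in[-\frac12,\frac12]$. Its contribution is
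$$\frac bs\big[(\theta-1)(\zeta-1)+\log\zeta\big]\le\frac bs\big[-\theta-\log(1-\theta)\big]\le\frac{b\theta^2}s.$$
Hence $\Xi\le4(\rho_t+f_t)/b$.

The optimality condition for $w$ reads
$$\frac\nu s\sum_i\frac{p_i}{w_i}\le d\nu+\langle w-p,u\rangle\qquad\text{for all }p\in\mathcal P.$$
It implies $r_t(w)\le d\nu+2\|u-u_t\|_\infty$. Together with $\log\zeta\le\frac{\nu\zeta}{2\gamma}+\log\frac\gamma\nu$ for $\zeta>0$, it also gives
$$\gamma\big(H(p_t)-H(w)\big)\le\frac{d\nu}2+\frac12\langle w-p_t,u_t\rangle+\|u-u_t\|_\infty+d\gamma\log\frac\gamma\nu.$$
The lemma follows from $\mathbb E_t\hat y_t=u_t$ and $\langle w-p_t,u_t\rangle=r_t(p_t)-r_t(w)$. $\square$

Since $D\ge0$, this inequality still telescopes after multiplication by a nonincreasing indicator that is known under $\mathbb E_t$. We use this whenever a tracker is stopped.

### A.3 Moment Lemma

**Lemma 2.** *Condition on the start of a tracker, and let $J$ be its lifetime. For deterministic nondecreasing weights $\omega_t\in[0,1]$,*
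$$\mathbb E\sum_{t\in J}\omega_t\rho_t\le d+6\,\mathbb E\sum_{t\in J}\omega_t\chi_t.$$
*For constant weights, the term $d$ can be omitted.*

*Proof.* Let $t'<t$ be consecutive observations of problem $i$, and write $\xi_{t,i}=y_{t,i}-u_{t,i}$. All values lie in $[0,1]$, so
$$\omega_t(y_{t,i}-y_{t',i})^2\le(\omega_t-\omega_{t'})+3\Big(\omega_t\xi_{t,i}^2+\omega_{t'}\xi_{t',i}^2+\sum_{t'<h\le t}\omega_h\Delta_h\Big).$$
Sum over all such pairs and divide by $s$. The first terms telescope to at most one per problem, and they vanish for constant weights. Each observation belongs to at most two pairs. At most $s$ problems are observed per round, and they are chosen independently of $y_t$. Taking expectations gives the claim. $\square$

### A.4 The Main Tracker and Its Coverage

Put $\mathcal E=B+\mathbb E\sum_{t\in I^-}\kappa_t(M)$. Let $x_t$ now denote the main tracker's state.

**Lemma 3.** *We have $\mathbb E\sum_{t\in I}r_t(p_t)\le C\mathcal E$. Moreover, for $\nu\ge\gamma_0$ and any integer $0\le L\le2M$,*
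$$\gamma_0\,\mathbb E\sum_{t\in I^-}D\big(w(u_{t+L},\nu),x_t\big)\le C(\mathcal E+dT\nu).$$

*Proof.* Fix $n\ge t_1$. Let $w=w(u_{n+L},\nu)$ and $\beta=(1+1/M)^{-1}$. The optimality of $x_{t_1}$ and of $w$ gives
$$D(w,x_{t_1})\le H(x_{t_1})-H(w)\le1/\nu,$$
so $b_0D(w,x_{t_1})\le M$. Multiply Lemma 1 by $\beta^{n-t}\mathbf 1\{t\le\tau\}$ and sum over $t_1\le t<n$:
$$\begin{aligned}
&b_0\mathbb E\big[\mathbf 1\{n\le\tau\}D(w,x_n)\big]+\frac12\mathbb E\sum_{t\in I^-,\,t<n}\beta^{n-t}r_t(p_t)\\
&\qquad\le\beta^{n-t_1}M+\mathbb E\sum_{t\in I^-,\,t<n}\beta^{n-t}\Big[d\nu+2\|u_{n+L}-u_t\|_\infty+\frac4{b_0}(\rho_t+f_t)\Big].
\end{aligned}$$
Sum over all $n\ge t_1$ and divide by $M=\sum_{h\ge1}\beta^h$. The initial terms give $M+1$. The drift terms satisfy
$$\frac1M\sum_{n>t}\beta^{n-t}\|u_{n+L}-u_t\|_\infty\le\sum_{h\ge1}\beta^{(h-L-1)^+}\Delta_{t+h}\le C\kappa_t(M).$$
The noise alarm ensures $\sum_{t\in I^-}\rho_t\le q+1$. By (3), the residual terms therefore total at most $4(q+1+d)/b_0\le CB$. This proves the second claim.

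For the first claim, take $\nu=\gamma_0$ and charge one to each round of $I\setminus I^-$. $\square$

For a type $(j,l)$, let $\Gamma_{j,l}=\mathbb E\sum_t2^j\omega_tr_t(p_t)$, summed over the rounds in which a scout of this type is present.

**Lemma 4.** *For every type,*
$$\frac{\pi_j}{32}\Big(\mathbb E\sum_{t\in I^-}r_t(p_t)-2M\Big)\le\Gamma_{j,l}\le2\pi_j\,\mathbb E\sum_{t\in I}r_t(p_t).$$

*Proof.* Imagine the main tracker continued forever. It uses feedback only on heads, so it does not depend on the scouts. The rings and type draws from round $t_0$ onward are thus independent of its whole trajectory and the history before $t_0$, taken jointly. It follows that
$$\Gamma_{j,l}=\frac{\pi_j}{M_j}\,\mathbb E\sum_{t_0\in I^-}\sum_{t=t_0}^{t_0+L_j}(1-1/M)^{t-t_0}\,\omega_t\,r_t(p_t),$$
where $\omega_t$ is the weight for a launch at $t_0$. The survival factor $(1-1/M)^{t-t_0}$ lies in $[1/16,1]$.

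By (4), the weights of a fixed $t$ sum over $t_0$ to at most $2M_j$. They sum to at least $M_j/2$ when $t_1+L_j\le t\le\tau$. $\square$

### A.5 Alarm Probabilities

**Lemma 5.** *The epoch ends by a noise alarm with probability at most $C_1q^{-1}\mathbb E\sum_{t\in I}\chi_t$, for an absolute constant $C_1\ge1$. If $\Lambda$ is a large enough absolute constant and $v\ge V_T$, it ends by a drift alarm with probability at most $1/8$.*

*Proof.* **The counter $Z$.** Each round of $I^-$ launches type $(j,l)$ with conditional probability $\pi_j/M$. By Lemma 2 with constant weights, and by (4), the final value of $Z$ has expectation at most
$$6\Big(1+\sum_{(j,l)}\frac{\pi_j}M2^j(L_j+1)\Big)\mathbb E\sum_{t\in I}\chi_t\le C_1\mathbb E\sum_{t\in I}\chi_t.$$
Markov's inequality gives the first claim.

For the rest of the proof assume $v\ge V_T$. Then $\mathcal E\le2B$ by (2).

**The counters $G_{j,l}$.** By (5), $G_{j,l}$ is at most a martingale plus a nonnegative nondecreasing process with final mean $\Gamma_{j,l}$. Lemmas 3 and 4 give $\Gamma_{j,l}\le C\pi_jB$. The martingale has second moment at most
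$$4\cdot4^j\cdot\frac{T\pi_j}M\cdot2M_j=8\pi_j2^jT.$$
By Markov's and Doob's inequalities, $G_{j,l}$ crosses its threshold with probability at most $C\pi_j/\Lambda$ for $\Lambda\ge1$. These bounds sum to at most $C/\Lambda$.

**The counter $N$.** Through round $\tau$, $N$ is at most a martingale plus the scouts' accumulated regret $\sum_tr_t(p'_t)$. The martingale has second moment at most $4T\le4B^2$.

Consider a scout launched at $t_0$, with inverse step size $b\le b_0$. Sum Lemma 1 over its rounds up to $\tau$, using $w=w(u_{t_0},\gamma_0)$. By (4), half its conditional expected regret is at most
$$b_0D(w,x_{t_0})+Cj^2db_0+CM\kappa_{t_0}(M)+\frac4b\mathbb E_{t_0}\sum_t\rho'_t.$$
Multiply by $\pi_j/M$, sum over $t_0\in I^-$ and over types, and take expectations. By Lemma 3 and (3), the first three terms total at most $CB$.

For the last term, note that $1/b\le2^j/b_0$ and that $Z\le q+M$ at the end of round $\tau$. These terms therefore total at most $4(q+M)/b_0\le2B$. Hence $N$ also crosses its threshold with probability at most $C/\Lambda$. A large enough $\Lambda$ finishes the proof. $\square$

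### A.6 Regret of One Epoch

Fix $\Lambda$ as in Lemma 5, and let $R_I$ be the expected regret of the epoch.

**Lemma 6.** *We have $R_I\le C\mathcal E$. Moreover, let $(q^*,v^*)$ be admissible with $q^*\ge q$ and $v^*\ge v$, and define $B^*,M^*,b^*$ from it by (1). Then*
$$R_I\le CB^{1/6}(B^*)^{5/6}+C\,\mathbb E\sum_{t\in I,\,t\le T}\Big[\frac{B^*}T+\frac{\chi_t}{b^*}+M^*\Delta_t+\kappa_t(M^*)\Big]. \tag{6}$$

*Proof.* A round with a scout has conditional expected regret $r_t(p_t)-\frac12\mathbb E_tg_t$. At the end of round $\tau$ we have $N\le\Lambda B+2$. Therefore
$$R_I\le\mathbb E\sum_{t\in I^-}r_t(p_t)+CB. \tag{7}$$
Lemma 3 now gives $R_I\le C\mathcal E$. Since $B\le B^*$, this proves (6) when $M\le M^*$. Also, (6) is trivial when $B^*>T/2$. By (3), we may thus assume $M>M^*\ge2$.

**Choice of scout.** Take $j\ge1$ with $M^*/2<M_j\le M^*$. If $b_0\le b^*$, take $l=0$. Otherwise take $l$ with $b^*\le2^{-l}b_0<2b^*$. This type is allowed, because (3) and $B\le B^*$ give $b_0/b^*\le M/M^*\le2^j$. Its parameters $b=2^{-l}b_0$ and $\gamma=b/M_j$ satisfy $d\gamma\le16B^*/T$.

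Next, $2^j\le2Bv^*/(B^*v)$. Using $v^*/v\le(B^*/B)^3$, $v\ge1$ and $Tv^*\le(B^*)^2$, we get
$$2^j\le2(B^*/B)^2,\qquad 2^jT\le2BB^*.$$
Consequently
$$\frac{B+\sqrt{2^jT}}{\pi_j}\le C\sqrt{BB^*}\,(B^*/B)^{1/3}=CB^{1/6}(B^*)^{5/6}. \tag{8}$$

**Comparison with the scout.** Condition on the history before $t_0$ and on a launch of this type at $t_0$. Let $W_{t_0}$ and $Y_{t_0}$ be the conditional expectations of $\sum_t\omega_tr_t(p'_t)$ and $\sum_t\omega_t\rho'_t$ over that scout's lifetime. By (5), the final value of $G_{j,l}$ has mean
$$\Gamma_{j,l}-\frac{\pi_j}{M_j}\mathbb E\sum_{t_0\in I^-}W_{t_0}.$$
At most one scout is present from round $\tau$ onward, and it adds at most $4M$ to $G_{j,l}$. So the final value is at most $\Lambda(B+\sqrt{2^jT})+4M$. Lemma 4 and (8) give
$$\mathbb E\sum_{t\in I^-}r_t(p_t)\le CB^{1/6}(B^*)^{5/6}+\frac{32}{M_j}\mathbb E\sum_{t_0\in I^-}W_{t_0}. \tag{9}$$

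**Regret of the scout.** Apply Lemma 1 with $w=w(u_{t_0+L_j},\gamma)$ and multiply by $\omega_t$. The divergences telescope, because $\omega_{t+1}=(1+1/M_j)\omega_t$. Using (4) and $\sum_{t<h}\omega_t\le M_j\omega_h$, we obtain
$$\frac{W_{t_0}}{2M_j}\le4^{-j}\gamma_0D(w,x_{t_0})+3d\gamma+2\sum_{t=t_0}^{t_0+L_j}\omega_t\Delta_t+\frac{4Y_{t_0}}{bM_j}.$$
Sum over $t_0\in I^-$ and take expectations. The four terms are bounded as follows.

1. By Lemma 3, (2) and $dT\gamma\le2^{j+2}B$, the first is at most $CB+C\,\mathbb E\sum_{t\in I^-}\kappa_t(M^*)$.
2. The second is at most $48B^*\mathbb E|I^-|/T$.
3. By (4), the third is at most $4M^*\mathbb E\sum_{t\in I}\Delta_t$.
4. If $b\ge b^*$, Lemma 2 and (4) bound the fourth by $C\,\mathbb E\big[d\gamma|I^-|+\sum_{t\in I}\chi_t/b^*\big]$.

It remains to bound the fourth term when $b<b^*$, in which case $b=b_0$. The quantity $\frac{\pi_j}{M_j}\mathbb E\sum_{t_0\in I^-}Y_{t_0}$ is the expected sum of $2^j\omega_t\rho'_t$ over scouts of this type. The rounds before $\tau$ contribute at most $q$, by the noise alarm. The later rounds contribute at most $2M$. The fourth term is therefore at most
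$$\frac{4(q+2M)}{b_0\pi_j}\le\frac{3B}{\pi_j},$$
which is covered by (8). Substituting these bounds in (9) and (7) proves (6). $\square$

### A.7 Proof of Theorem 1

Let $\bar V=1+V_T$. We may assume $d\bar V\le T$, since otherwise the bound is trivial. Then
$$\sum_t\chi_t\le\bar Q:=Q_T+\sqrt{d\bar VT}.$$

Every guess has the form $q=2^a\sqrt{dT}$, $v=4^c$, with integers $0\le c\le a$. Its budget is $B(a,c)=2^{(a+2c)/3}\sqrt{dT}$. A noise alarm leads to $(a+1,0)$, and a drift alarm leads to $(\max\{a,c+1\},c+1)$. Thus no pair is visited twice. We call $a$ the *level* of an epoch.

Let $c^*$ be the least integer with $4^{c^*}\ge\bar V$. Let $a^*\ge c^*$ be the least integer with $2^{a^*}\sqrt{dT}\ge8C_1\bar Q$. Then
$$R:=B(a^*,c^*)\le C(dT\bar Q\bar V)^{1/3}\le C\big[(dQ_T\bar VT)^{1/3}+\sqrt{d\bar VT}\big].$$
It suffices to show $\mathrm{Reg}_T\le CR$.

**Visit probabilities.** To leave a level $a\ge a^*$, the algorithm needs a noise alarm in one of that level's epochs or a drift alarm at $(a,a)$. Epochs are disjoint, so by Lemma 5 each of these two events has conditional probability at most $1/8$. Hence level $a^*+n$ is reached with probability at most $4^{-n}$.

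For $c\ge c^*$, a pair $(a,c+1)$ is reached only by a drift alarm from one of at most two pairs with second coordinate $c$. By Lemma 5 and induction, $(a,c^*+n)$ is visited with probability at most $4^{-n}$. The geometric mean of the two bounds gives
$$\Pr\big((a,c)\text{ is visited}\big)\le2^{-(a-a^*)^+-(c-c^*)^+}. \tag{10}$$
An epoch with $B>T/2$ raises no alarm and costs at most $2B$. It therefore also satisfies the bounds used below.

**Epochs with $c\ge c^*$.** Here $\mathcal E\le2B$, so each epoch costs at most $CB$ by Lemma 6. Summing $B(a,c)$ against (10) gives a product of two convergent geometric series. The total is at most $CR$.

**Epochs with $c<c^*$.** Group these by $n=(a-a^*)^+$. In group $n$, apply (6) with the pair indexed by $(a^*+n,c^*)$, for which $B^*=2^{n/3}R$. The first terms of (6) sum over all $a\le a^*+n$ and $c<c^*$ to at most $CB^*$.

Epochs are disjoint, so on every sample path the bracketed terms of the group total at most
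$$B^*+\bar Q/b^*+2M^*V_T\le4B^*.$$
Group $n$ is nonempty with probability at most $4^{-n}$. These epochs therefore cost at most $C\sum_{n\ge0}4^{-n}2^{n/3}R\le CR$. $\square$

## Appendix B: Exact Feedback

**Proof of Theorem 2.** Let $U_{t,i}$ be the index at the start of round $t$. Let $\hat V_t$ be the value of $\hat V$ at the end of that round.

**The estimate never exceeds the drift.** We show $\hat V_t\le V_t$ by induction. There is nothing to prove if $e_t=0$. Suppose $e_t>0$ is attained by $i$. Then $U_{t,i}<1$. So $i$ was selected before, most recently in some round $t'$, and its index has not been capped since. Hence $U_{t,i}=u_{t',i}+\hat V_{t-1}-\hat V_{t'}$, and
$$\hat V_t=\hat V_{t'}+u_{t,i}-u_{t',i}\le V_{t'}+(V_t-V_{t'})=V_t.$$

**Overestimates telescope.** The sum of all indices starts at $K$ and stays nonnegative. In round $t$ its increment is at most $Ke_t-\sum_{i\in\mathcal X_t}(U_{t,i}-u_{t,i})$. Therefore
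$$\sum_t\sum_{i\in\mathcal X_t}(U_{t,i}-u_{t,i})\le K(1+V_T).$$

**Underestimates are detected.** Condition on the past, on $u_t$ and on $\tilde{\mathcal X}_t$. Step 2 makes the mean of $e_t$ at least
$$\frac{\lambda_t}k\sum_{i\in\tilde{\mathcal X}_t}(u_{t,i}-U_{t,i})^+.$$

The utility of the best batch is at most the largest index sum of a batch plus $\sum_{i\in\tilde{\mathcal X}_t}(u_{t,i}-U_{t,i})^+$. A swap lowers the selected index sum by at most one. Combining these facts,
$$s\,\mathrm{Reg}_T\le\mathbb E\Big[K(1+V_T)+\sum_t\lambda_t+\sum_t\frac{ke_t}{\lambda_t}\Big].$$
We have $\sum_t\lambda_t\le\sqrt{k(1+V_T)T}$. Since $e_t\le1$, also $1+\hat V_{t-1}\ge\hat V_t$. Thus
$$\sum_t\frac{ke_t}{\lambda_t}\le kV_T+\sqrt{kT}\sum_{t:\,e_t>0}\frac{e_t}{\sqrt{\hat V_t}}\le KV_T+2\sqrt{kV_TT}.$$
Jensen's inequality completes the proof. $\square$

## Appendix C: Lower Bounds

We draw each instance at random before play and bound the average regret. Every instance in the support respects the budgets.

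### C.1 Relearning the Bank

Split time into blocks of length $L$. In each block, label every problem *good* independently with probability $\beta=s/k\le1/2$. Good problems have utility larger than the others by $\delta$.

Fix a round $t$. Let $\mathrm{TV}_i$ be the total variation distance between the laws of the history before $t$ given that $i$ is currently good and given that it is not. Let $\overline{\mathrm{TV}}$ be the average over $i$.

Given the history, $i$ is selected with probability at most $k/K$. Hence
$$\Pr(i\in\mathcal X_t\mid i\text{ good})\le\Pr(i\in\mathcal X_t)+\frac kK\mathrm{TV}_i.$$
The expected number of good selections is therefore at most $s(\beta+\overline{\mathrm{TV}})$.

The number $X$ of good candidates is binomial with mean $s$, so
$$\mathbb E\min\{s,X\}=s-\tfrac12\mathbb E|X-s|\ge s\big(1-\tfrac12\sqrt{1-\beta}\big).$$
For $\beta\le1/2$ we have $1-\beta-\frac12\sqrt{1-\beta}>0.14$. Thus round $t$ has expected regret at least $0.04\,\delta$ whenever $\overline{\mathrm{TV}}\le0.1$.

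Let $n_i$ count the selections of $i$ in the current block before $t$. Then $\sum_in_i\le s(L-1)$ and $\mathbb E[n_i\mid i\text{ not good}]\le2\mathbb En_i$.

**Exact feedback.** Use utilities $0$ and $1$, and take $L=\lceil d/20\rceil$. The two histories can be coupled to agree until $i$ is selected. So $\mathrm{TV}_i\le2\mathbb En_i$ and $\overline{\mathrm{TV}}\le2(L-1)/d\le0.1$. Freeze the utilities after $\lfloor V\rfloor+1$ blocks. Then $V_T\le V$, and
$$\mathfrak R(V,0)\ge0.04\min\{T,dV/20\}. \tag{11}$$

**Noisy feedback.** Put $\sigma=2\sqrt{Q/T}\le1$. If $\sigma T<dV$, then $(dQVT)^{1/3}\le dV$ and (11) suffices. Otherwise set
$$L=\big\lceil(d\sigma^2T^2/V^2)^{1/3}\big\rceil\ge d,\qquad\varepsilon=\tfrac1{20}\sqrt{d/L}.$$
Let each observation be $\sigma$ times an independent Bernoulli variable, with mean $\frac12+\varepsilon$ for good problems and $\frac12$ otherwise. Then $Q_T\le Q$ and $V_T\le\sigma\varepsilon T/L\le V$.

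The KL divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+\varepsilon)$ is at most $4\varepsilon^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}_i\le2\varepsilon\sqrt{\mathbb En_i}$. Hence $\overline{\mathrm{TV}}\le2\varepsilon\sqrt{L/d}=0.1$. The regret is at least $0.04\,\sigma\varepsilon T$, which is at least an absolute constant times $(dQVT)^{1/3}$. With (11), this proves the first claim of Theorem 3.

### C.2 Monitoring for Changes

Put $h_0=\sqrt{kT/V}/s$. If $h_0<128d$, then $\sqrt{kVT}/s<128dV$ and (11) suffices. So assume $h_0\ge128d$, which implies $T\ge32$. Let
$$h=\lceil h_0\rceil,\qquad m=\lfloor T/(Vh)\rfloor\ge h_0s^2/(4k).$$

Fix a set $\mathcal U$ of $\lceil K/4\rceil$ problems. Call a round *regular* if at least $s$ candidates lie outside $\mathcal U$. When $k=K$, every round is regular. When $k\ge18\log T$, we have $|\mathcal U|/K\le1/3$. Hoeffding's (1963) inequality for sampling without replacement then gives
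$$\Pr(|\tilde{\mathcal X}_t\cap\mathcal U|>k/2)\le e^{-k/18}\le1/T.$$
In both cases, a round is irregular with probability at most $1/T$.

Feedback is exact. By default, utilities are $0$ on $\mathcal U$ and $1/4$ elsewhere. Use $\lfloor V\rfloor$ blocks, each made of $m$ intervals of length $h$. Independently in each block, do nothing with probability $1/2$. Otherwise choose one interval uniformly, and label each problem of $\mathcal U$ good independently with probability $\beta=s/k$. Good problems have utility $1/2$ during that interval. Each block adds at most one to the drift.

Condition on the history before a block. Let $n$ be the expected number of selections from $\mathcal U$ in the block when nothing changes.

**Case $n>m/(16\beta)$.** When nothing changes, each such selection in a regular round costs $1/(4s)$. The expected number of irregular rounds is at most one. The block's regret is then at least
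$$\frac n{4s}-\frac14\ge\frac{h_0}{256}-\frac14\ge\frac{h_0}{512}.$$

**Case $n\le m/(16\beta)$.** Couple the changed and unchanged runs until the first selection of a good problem in the chosen interval. Such a selection has probability at most $\beta n/m\le1/16$. Without it, each regular round of the interval has regret at least $\min\{s,X\}/(4s)$, where $X$ is the number of good candidates.

We have $\mathbb EX/s=|\mathcal U|/K\in[\frac14,\frac12]$ and $\mathbb E[X(X-1)]\le(\mathbb EX)^2$. The integer inequality $\min\{s,X\}\ge X-X(X-1)/(2s)$ therefore gives $\mathbb E\min\{s,X\}\ge7s/32$. When the block changes, its regret is at least
$$\frac h4\Big(\frac7{32}-\frac1{16}-\frac1T\Big)\ge\frac{h_0}{32}.$$

In either case, the block has average regret at least $h_0/1024$. Summing over $\lfloor V\rfloor\ge V/2$ blocks gives $\mathfrak R(V,0)\ge\sqrt{kVT}/(2048s)$. This completes the proof of Theorem 3. $\square$
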